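# On the SDE for Adam from Initialization: Sharp Rates, Uniformly in the Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The square root scaling rule for Adam rests on the approximation of Adam by a stochastic differential equation (SDE). The known error bounds start at a positive time, because bias correction makes the SDE singular at zero, and they require the momentum parameter to tend to one. We prove a weak approximation theorem for standard Adam from its first step, with constants independent of $\beta_1\in[0,1)$. At learning rate $\eta$, the error is $O(\eta\log\frac1\eta)$ in general, $O(\eta)$ under low skewness, and $O(\eta^2\log^2\frac1\eta)$ if the noise is also nearly symmetric. All three rates are sharp. As a consequence, the scaling rule holds without a warm start, and it holds with $\beta_1$ left unchanged.

## 1 Introduction

Changing the batch size requires retuning the optimizer, and a scaling rule says how. Malladi, Lyu, Panigrahi and Arora (2022), henceforth MLPA, derived the square root rule for Adam from an SDE that tracks the algorithm with weak error $O(\eta^2)$.

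Their Adam theorem has three restrictions. It holds on $[t_0,T]$ with $t_0>0$, and the SDE is started from Adam's own state at $t_0$. It keeps $(1-\beta_1)/\eta^2$ fixed, which excludes a fixed value such as $\beta_1=0.9$. It also treats a variant of Adam whose denominator omits the current gradient. The order-2 theorem of Callisti, Romito and Triggiano (2025) has the same restrictions. Because of the first, MLPA's scaling theorem must assume that the two runs being compared agree at time $t_0$.

Our contributions are as follows.

1. We remove all three restrictions (Theorem 4.2). The SDE is well posed from time zero and approximates standard Adam on all of $[0,T]$, uniformly in $\beta_1$.
2. We prove matching lower bounds (Proposition 4.1). In particular, the $O(\eta^2)$ bound is false from initialization, even for Gaussian noise.
3. We prove the square root scaling rule for two runs that share only their initial parameters, whether or not $\beta_1$ is rescaled (Theorem 5.2).

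## 2 Preliminaries

Products, powers and scalar functions of vectors act coordinatewise. We write $G^j$ for the $C^j$ functions whose derivatives of orders $0,\dots,j$ grow at most polynomially.

**Definition 2.1 (Adam; Kingma and Ba, 2015).** Start from a deterministic $\theta_0$ and $m_0=v_0=0$. Given a stochastic gradient $g_k$ at $\theta_{k-1}$, set

$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$

$$\theta_k=\theta_{k-1}-\eta\,\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.$$

### 2.1 The Gradient Oracle and the SDE

We use the oracle and scaling of MLPA. The gradient is $g_k=\nabla f(\theta_{k-1})+\sigma z_k$. Given the past, $z_k$ has law $\mathcal Z_\sigma(\theta_{k-1})$, which is centered and has a covariance $\Sigma(\theta_{k-1})$ that does not depend on $\sigma$. We fix $T,\sigma_0,\epsilon_0,c_2>0$ and set

$$\sigma=\sigma_0/\eta,\qquad \epsilon=\epsilon_0/\eta,\qquad 1-\beta_2=c_2\eta^2,\qquad N=\lfloor T/\eta^2\rfloor .$$

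The parameter $c_1=(1-\beta_1)/\eta^2$ is not fixed. It may be anywhere in $(0,\eta^{-2}]$.

**Definition 2.2 (Adam SDE; MLPA).** Let $\gamma_i(t)=1-e^{-c_it}$, and let $s$ be the diagonal of $\Sigma$. The SDE is

$$d\theta=-\frac{m/\gamma_1}{\sigma_0\sqrt{u/\gamma_2}+\epsilon_0}\,dt,\qquad du=c_2(s(\theta)-u)\,dt,$$

$$dm=c_1(\nabla f(\theta)-m)\,dt+c_1\sigma_0\Sigma^{1/2}(\theta)\,dW .$$

A *solution from initialization* is a continuous adapted process with $(\theta,m,u)(0)=(\theta_0,0,0)$ that satisfies these equations on $(0,T]$.

### 2.2 Theoretical Assumptions

The following assumption holds throughout.

**Assumption 2.3.**

1. $\nabla f$ and $\Sigma^{1/2}$ are smooth, Lipschitz and in $G^6$, and $\Sigma^{1/2}$ is bounded.
2. For every $n$, $z\sim\mathcal Z_\sigma(\theta)$ satisfies $\|z\|_{L^n}\le C_n(1+|\theta|)$, uniformly in $\sigma$.
3. $\Sigma_{ii}(\theta)\ge\lambda>0$ for all $i$ and $\theta$.

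Items 1 and 2 are MLPA's assumptions, with six derivatives instead of four. Item 3 and $\epsilon_0>0$ replace their assumption that the second moment estimate starts positive. The matrix $\Sigma$ may be singular.

In the next two definitions, $K$ and $K_n$ have polynomial growth and do not depend on $\sigma$.

**Definition 2.4 (Low skewness; MLPA).** $|\mathbb E_{z\sim\mathcal Z_\sigma(\theta)}z^{\otimes3}|\le K(\theta)/\sigma$.

**Definition 2.5 (Near symmetry).** There are symmetric laws $\nu_{\sigma,i}$ on $\mathbb R$ such that, for every $n$, the $i$-th marginal of $\mathcal Z_\sigma(\theta)$ is within Wasserstein-$n$ distance $K_n(\theta)(\sigma^{-1}+|\theta-\theta_0|)$ of $\nu_{\sigma,i}$.

Gaussian noise satisfies both conditions. As in MLPA, the limit $\eta\to0$ sends $\sigma\to\infty$. Mini-batching alone cannot do this, but their SVAG operator does.

SVAG applied to a finite sum with Lipschitz gradients also satisfies both conditions. MLPA prove low skewness. Near symmetry holds because its noise is within $O(\sigma^{-1}+|\theta-\theta_0|)$ of $(z-z')/\sqrt2$, where $z,z'$ are independent copies of the base noise at $\theta_0$.

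## 3 Related Work

**SDE approximations.** We follow the weak approximation framework of Li, Tai and E (2019). The closest results are Theorem 4.5 of MLPA and the work of Callisti et al. (2025). The latter also explains how low skewness decorrelates the fluctuations of $v_k$ from the gradient noise, an idea we use in Appendix B.4. These papers have faster rates than ours, but they do not measure the error made before $t_0$. Compagnoni et al. (2025) derive SDEs in the different regime $1-\beta_i\asymp\eta$.

**The initial singularity.** Barakat and Bianchi (2021) and Wang and Ning (2026) treat time zero in the regime where the limit is an ODE. Nyström (2026) constructs an entrance solution for a stochastic model inspired by Adam, and proves convergence of a modified recursion away from time zero.

**Momentum.** The limit $c_1\to\infty$ is of Smoluchowski–Kramers type. For a Langevin system, Bréhier (2022) proves weak order $1/2$ uniformly in the mass. Our change of variables and auxiliary momentum adapt the standard change of unknowns and exponential integrator used there. Wang et al. (2024) show that momentum has little effect on SGD at small learning rates.

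## 4 The Adam SDE from Initialization

### 4.1 Warm-Up: Constant Loss

Take dimension one, $f=0$, $\Sigma=1$, $\theta_0=0$ and $c_1=c_2$, with noise drawn from one fixed law. The SDE solution $\theta(t)$ is then a centered Gaussian.

Adam's denominator at step $k$ averages only $k$ samples, so it fluctuates by $k^{-1/2}$, and it is correlated with the numerator. This is the familiar source of bias in Student's statistic. Summed over the early steps, it has the following effect.

**Proposition 4.1 (Lower bounds).** Let $\rho=(1+\epsilon_0/\sigma_0)^{-1}$.

(a) For bounded noise, $\mathbb E\theta_N=\rho^2\,\mathbb E[z^3]\,\eta\log\frac1\eta+O(\eta)$.

(b) Let $\sqrt3z$ take the values $1,-2,3$ with probabilities $\frac12,\frac25,\frac1{10}$. Then $\mathbb Ez^3=0$, but $\mathbb E\theta_N\le-\eta/C$ for a constant $C>0$.

(c) For Gaussian noise,

$$\mathbb E\theta_N^2-\mathbb E\theta(N\eta^2)^2=-\rho^3(3-2\rho)\,\eta^2\log^2\tfrac1\eta+O(\eta^2\log\tfrac1\eta).$$

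For noise uniform on $\{\pm1\}$, $\mathbb E\theta_N=0$ and the difference in (c) is $O(\eta^2\log\frac1\eta)$.

The proof is in Appendix C. By the last statement, no approximation that depends on the noise only through $\Sigma$ can improve these rates. In (b), the laws of $z$ and $-z$ share their first four moments and give opposite values of $\mathbb E\theta_N$. So fourth-moment corrections cannot improve that rate either.

### 4.2 The Approximation Theorem

For a test function $\varphi$ and $t_k=k\eta^2$, put

$$\mathrm{Err}(\varphi)=\max_{0\le k\le N}\Big|\mathbb E\varphi\Big(\theta_k,\frac{m_k}{c_1},\frac{v_k}{\sigma^2}\Big)-\mathbb E\varphi\Big(\theta(t_k),\frac{m(t_k)}{c_1},u(t_k)\Big)\Big| .$$

Dividing by $c_1$ keeps the momentum's moments bounded as $c_1\to\infty$. For fixed $c_1$ it does not change the class of test functions.

**Theorem 4.2 (Main theorem).** The Adam SDE has a pathwise unique solution from initialization. For every $\varphi\in G^6$ there are $C,\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $\beta_1\in[0,1)$:

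(a) $\mathrm{Err}(\varphi)\le C\eta\log\frac1\eta$;

(b) under low skewness, $\mathrm{Err}(\varphi)\le C\eta$;

(c) under low skewness and near symmetry, $\mathrm{Err}(\varphi)\le C\eta^2\log^2\frac1\eta$.

By Proposition 4.1, none of these rates can be improved.

*Proof sketch.* A change of variables confines the large parameter $c_1$ to one linear damping term. The transition operators then have derivative bounds that are uniform in $c_1$ and grow only logarithmically as $t\to0$ (Appendix A).

The error at step $k$ has size $\eta/k$, which gives (a). For (b) and (c), we show that the leading terms of this error are almost uncorrelated with smooth functions of the current state. In case (c), this reduces the expected error at step $k$ to $\eta^2\log(1/\eta)/k$. The full proof is in Appendix B.

## 5 Square Root Scaling Rule

Let $\theta^\infty$ solve the bias-corrected RMSprop SDE

$$d\theta=-\frac{\nabla f(\theta)\,dt+\sigma_0\Sigma^{1/2}(\theta)\,dW}{\sigma_0\sqrt{u/\gamma_2}+\epsilon_0},\qquad du=c_2(s(\theta)-u)\,dt,$$

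started from $(\theta_0,0)$. The next statement is proved in Appendix A.3.

**Proposition 5.1.** For $\varphi\in G^6$, the Adam SDE satisfies

$$\sup_{t\le T}|\mathbb E\varphi(\theta(t))-\mathbb E\varphi(\theta^\infty(t))|\le C\log(2+c_1)/c_1 .$$

**Theorem 5.2 (Scaling without a warm start).** Assume low skewness and near symmetry, and let $\kappa\ge1$ be an integer. Let $\theta'_k$ be a second run from $\theta_0$ with

$$\sigma'=\sigma/\sqrt\kappa,\qquad \eta'=\sqrt\kappa\,\eta\le\eta_0,\qquad \epsilon'=\epsilon/\sqrt\kappa,\qquad 1-\beta_2'=\kappa(1-\beta_2).$$

For $\varphi\in G^6$, let $D=\max_{k\le N/\kappa}|\mathbb E\varphi(\theta_{\kappa k})-\mathbb E\varphi(\theta'_k)|$. With $C$ independent of $\eta,\kappa,\beta_1$:

1. If $1-\beta_1'=\kappa(1-\beta_1)\le1$, then $D\le C\kappa\eta^2\log^2\frac1\eta$.
2. If $\beta_1'=\beta_1$, then $D\le C\kappa\eta^2\big(\log^2\frac1\eta+\frac{1}{1-\beta_1}\log\frac1\eta\big)$.

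*Proof.* Apply Theorem 4.2(c) to both runs. In the first case their SDEs coincide. In the second case they differ only in $c_1$, which equals $(1-\beta_1)/\eta^2$ for one run and $(1-\beta_1)/(\kappa\eta^2)$ for the other. Proposition 5.1 compares each SDE with $\theta^\infty$. ∎

The first rule is MLPA's. For $\beta_1=0.9$ it is available only when $\kappa\le10$, whereas the second rule places no such limit on $\kappa$.

## 6 Conclusion

The Adam SDE describes the standard algorithm from its first step, for every momentum parameter. The early steps determine the sharp rate of approximation. Our constants depend on $T$, $c_2$, $\epsilon_0$ and $\lambda$, and we do not treat heavy-tailed noise.

## A The SDE Near Time Zero

**Conventions.** Constants never depend on $\eta$, $\beta_1$, $c_1$, step indices or times in $[0,T]$. For random $Z$, the notation $Z=O(a)$ means $\|Z\|_{L^n}\le C_na$ for every $n$. BDG is the Burkholder–Davis–Gundy inequality.

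Write $c=c_1$, $b=\nabla f/\sigma_0$, $S=\Sigma^{1/2}$ and $p(w)=(\sqrt w+\epsilon_0/\sigma_0)^{-1}$. Choose $\lambda'>\lambda$ so that $s$ takes values in $I=[\lambda,\lambda']^d$. As in MLPA, we smooth the square root: let $P$ be a smooth function that vanishes on $(-\infty,0]$ and equals $p$ on $[\lambda/2,\infty)$. Define

$$H(\theta,w)=P'(w)(s(\theta)-w),\qquad \Gamma(r)=e^{c_2r}-1,$$

$$\alpha(r)=\frac{\Gamma'(r)}{\Gamma(r)}\le\frac Cr,\qquad \ell(r)=\frac{c}{e^{cr}-1}\le\frac1r .$$

Put $q=m/(c\sigma_0)$ and $w=u/\gamma_2$. A solution from initialization has $w(r)=\Gamma(r)^{-1}\int_0^rs(\theta)\,d\Gamma\in I$ and $d\theta=-(c+\ell)P(w)q\,dr$.

Now set $y=\theta-P(w)q$, $X=(y,q,w)$ and $\Theta(X)=y+P(w)q$. With $\theta=\Theta(X)$, the SDE is equivalent to

$$\begin{aligned}
dy&=-P(w)\,dY-q\,[\ell P(w)+\alpha H(\theta,w)]\,dr, & dq&=-cq\,dr+dY,\\
dw&=\alpha\,(s(\theta)-w)\,dr, & dY&=b(\theta)\,dr+S(\theta)\,dW .
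\end{aligned}\tag{1}$$

The state space is $\mathbb R^{2d}\times I$, and the initial point is $x_0=(\theta_0,0,s(\theta_0))$.

### A.1 Regularity of the Transition Operators

For $t>0$, let $\Lambda_t=\log(eT/t)$ and $\langle x\rangle_t=|y|+t^{-1/4}|q|$. Let $\langle x_0\rangle_0=|\theta_0|$. We write $F\in\mathcal C^j_t$ if

$$|\partial^\mu F(x)|\le C\Lambda_t^{|\mu_q|}e^{C\langle x\rangle_t}\qquad(|\mu|\le j),$$

where $|\mu_q|$ counts the derivatives in $q$. Let $\mathcal P_{t,r}$ be the transition operators of (1).

**Lemma A.1.** For $0<t\le r\le T$ and $j\le6$, $\mathcal P_{t,r}$ maps $\mathcal C^j_r$ into $\mathcal C^j_t$, with uniform constants. Solutions started at time $t$ from $x$ and $x'$ satisfy

$$\big\|\sup_r|X(r)-X'(r)|\big\|_{L^n}\le C_n\Lambda_t\,e^{C_n(\langle x\rangle_t+\langle x'\rangle_t)}|x-x'|.\tag{2}$$

*Proof.* **Growth.** Integration by parts gives

$$\Big|\int_t^re^{-c(r-\tau)}dY(\tau)\Big|\le2\sup_{t\le\tau\le r}|Y(\tau)-Y(t)|.\tag{3}$$

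Let $\Xi=\sup_rr^{-1/4}\big(|\int_t^rS\,dW|+|\int_t^rPS\,dW|\big)$. The integrands are bounded. The exponential martingale inequality on dyadic ranges of $r$ therefore gives $\Xi$ a uniform Gaussian tail.

By (1) and (3), $\Phi(r)=\sup_{t\le\tau\le r}\langle X(\tau)\rangle_\tau$ satisfies

$$\Phi(r)\le C(1+\langle x\rangle_t+\Xi)+C\int_t^r\tau^{-3/4}\Phi(\tau)\,d\tau .$$

So there is no explosion, and Grönwall's inequality gives

$$\Phi(T)\le C(1+\langle x\rangle_t+\Xi).\tag{4}$$

**Derivatives.** Stop the process when $\Phi$ reaches $K\ge1$. Let $\partial^\mu$, with $1\le|\mu|\le6$, be a derivative in the initial point. Write $R$ for any bound of the form $C_ne^{C_nK}\Lambda_t^{|\mu_q|}$. Write $\|\cdot\|_{n,r}$ for the $L^n$ norm of the supremum up to time $r$ or the stopping time, whichever comes first. We claim, by induction on $|\mu|$, that

$$\|\partial^\mu(\theta,y,w)\|_{n,T}\le R,\qquad \|\partial^\mu q-e^{-c(\cdot-t)}\partial^\mu q(t)\|_{n,r}\le R\sqrt r.\tag{5}$$

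Note that $\partial^\mu q(t)=0$ unless $\partial^\mu$ is a single derivative in $q$.

Differentiate the integral form of (1). Terms that contain only initial data and lower-order derivatives contribute at most $R$, by induction and Hölder's inequality. This includes the singular drift of $y$, where each factor $1/\tau$ comes with $q$ or a derivative of $q$. There, $|q|\le K\tau^{1/4}$ and the second bound in (5) are integrable against $d\tau/\tau$. The term $e^{-c(\tau-t)}$ contributes $\Lambda_t$ and uses one derivative in $q$.

For the top-order terms, let $D(r)=\|\partial^\mu\theta\|_{n,r}$. The top-order part of $\partial^\mu w(r)$ is at most $Cr^{-1}\int_t^r|\partial^\mu\theta|\,d\tau$. Its product with $q(r)$, which appears in $\partial^\mu\Theta(X)$, is therefore at most $CK\int_t^r\tau^{-3/4}|\partial^\mu\theta|\,d\tau$.

By (3), BDG and the Lipschitz bounds on $b$ and $S$, the second norm in (5) is at most $C(\int_t^rD^2)^{1/2}+R\sqrt r$. Substituting these bounds into $y$ and $\Theta$ gives

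$$D(r)\le R+C\Big(\int_t^rD(\tau)^2d\tau\Big)^{1/2}+CK\int_t^r\tau^{-3/4}D(\tau)\,d\tau .$$

Split $[t,T]$ into $O(K)$ intervals $[r_{i-1},r_i]$ on which $C\sqrt{r_i-r_{i-1}}+CK\int_{r_{i-1}}^{r_i}\tau^{-3/4}d\tau\le\frac12$. Then $D(r_i)\le R+\frac12\sum_{1\le j\le i}D(r_j)$, so $D(r_i)\le2^iR$. This proves (5).

**Removing the stopping.** Sum over the events $\{K-1\le\Phi(T)<K\}$, using Cauchy–Schwarz and (4). This gives (5) without stopping, with $e^{C_n\langle x\rangle_t}$ in place of $e^{C_nK}$. The case $|\mu|=1$ gives (2). The claim about $\mathcal P_{t,r}$ follows from the chain rule, because $\Lambda_r\le\Lambda_t$ and $\Lambda_r\sqrt r\le C$.

To justify the differentiation, first truncate $q$ and $\theta$ smoothly inside the coefficients and inside $\Theta$, leaving $-cq$ intact. The truncated system has a smooth flow whose derivatives have all moments. The estimates above do not depend on the truncation level, so (4) lets us send that level to infinity. ∎

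### A.2 Well-Posedness

Consider a solution started from $x_0$ at a time $t\ge0$. Estimate (4) also holds for $t=0$, since continuity and (3) make $\Phi$ finite. BDG, applied in turn to $q$, $y$ and $w$, gives

$$q(r)=O\big(\sqrt{r\wedge c^{-1}}\big),\qquad X(r)-X(r')=O\big(\sqrt{|r-r'|}\big).\tag{6}$$

Here the singular drifts are $O(r^{-1/2})$, because $q$ and $s(\theta)-w$ are $O(\sqrt r)$.

For $t>0$, let $X^t$ start from $x_0$ at time $t$ and equal $x_0$ before then. By (2), (4) and (6), any solution started from $x_0$ at an earlier time is uniformly within $O(\sqrt t\,\Lambda_t)$ of $X^t$. Hence $X^t$ is Cauchy as $t\to0$. Its limit solves (1) on $(0,T]$, and every solution from initialization equals this limit. This proves the first assertion of Theorem 4.2.

We need one more estimate. If $|G|+|\nabla G|\le Ce^{C\langle x\rangle_r}$, then

$$|\mathbb E[q(r)G(X(r))]|\le C(r\wedge c^{-1}).\tag{7}$$

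Indeed, replacing $G(X(r))$ by $G(X(\tau))$ and using (6) shows that $|\mathbb E[(Y(r)-Y(\tau))G(X(r))]|\le C(r-\tau)$. Taking $Y(0)=0$, we get (7) from

$$q(r)=e^{-cr}Y(r)+\int_0^rce^{-c(r-\tau)}(Y(r)-Y(\tau))\,d\tau .$$

By (7), the means of $q$, $y$ and $\theta$ move by $O(r)$ up to time $r$. A Taylor expansion of $s$ gives the same for $w$. Thus

$$\mathbb EX(r)-x_0=O(r).\tag{8}$$

### A.3 Proof of Proposition 5.1

The RMSprop SDE is (1) with $q\equiv0$ and the equation for $q$ deleted. The proofs of Lemma A.1 and of well-posedness apply to it unchanged.

Let $V(r,y,w)$ be the expectation of $\varphi(\theta^\infty(t))$ given the state $(y,w)$ at time $r$. It solves the backward Kolmogorov equation, and its spatial derivatives up to order three are bounded by $Ce^{C|y|}$.

Apply Itô's formula to $V(r,y(r),w(r))$ along the solution of (1). The drift vanishes when $q=0$. It therefore has the form $r^{-1}q\cdot G_r(X)$, with $G_r$ as in (7). Likewise, $\varphi(\Theta(X))-\varphi(y)=q\cdot G(X)$ for such a $G$. By (6), $\mathbb EV(r,y(r),w(r))\to\mathbb E\varphi(\theta^\infty(t))$ as $r\to0$. Hence the error is at most

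$$\frac Cc+C\int_0^T\frac{r\wedge c^{-1}}r\,dr\le\frac{C\log(2+c)}c.\qquad∎$$

## B Adam SDE Proof

We treat cases (a), (b) and (c) of Theorem 4.2 together. Write $h=\eta^2$, $\beta=\beta_1$, $\delta=1-\beta=ch$, $L_k=\Lambda_{t_k}$ and $L=L_1\asymp\log\frac1\eta$. Let $\mathbb E_k$ denote conditioning on the history $\mathcal F_k$. We often use $\eta L_k^n\le C_n/\sqrt k$.

### B.1 Normalization and Localization

Let $\xi_k=g_k/\sigma=\eta b(\theta_{k-1})+z_k$, and define

$$\alpha_k=\frac{1-\beta_2}{1-\beta_2^k}\in\Big[\frac1k,\frac Ck\Big],\qquad \ell_k=\frac{\delta\beta^k}{1-\beta^k}\le\frac1k .$$

Put $q_k=m_k/(c\sigma_0)$, $w_k=v_k/(\sigma^2(1-\beta_2^k))$, $w_0=s(\theta_0)$ and $p_k=p(w_k)$. Adam becomes

$$q_k=\beta q_{k-1}+\eta\xi_k,\qquad w_k=w_{k-1}+\alpha_k(\xi_k^2-w_{k-1}),\qquad \theta_k=\theta_{k-1}-(\delta+\ell_k)p_kq_k .$$

The variable $y_k=\theta_k-\beta p_kq_k$ then satisfies

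$$y_{k+1}-y_k=-p_k\eta\xi_{k+1}-(p_{k+1}-p_k)q_{k+1}-\ell_{k+1}p_{k+1}q_{k+1}.\tag{9}$$

We compare the SDE with an auxiliary state $x_k=(y_k,\bar q_k,\bar w_k)$, which starts at $x_0$ and follows

$$\bar q_k=e^{-\delta}\bar q_{k-1}+\eta\big(\chi\xi_k+\psi S(\theta_{k-1})\varrho_k\big),\qquad \bar w_k=\bar w_{k-1}+\alpha_k(s(\theta_{k-1})-\bar w_{k-1}).$$

The $\varrho_k$ are vectors of independent random signs. The numbers $\chi$ and $\psi$ are the mean and standard deviation of $e^{-\delta a}$ for $a$ uniform on $[0,1]$. In particular $1-\chi\le\delta$ and $\psi\le\delta$.

Note that $\bar w_k\in I$. Set $\bar p_k=P(\bar w_k)$, $\zeta_k=\xi_k^2-s(\theta_{k-1})$ and

$$U_k=w_k-\bar w_k=\sum_{j\le k}\alpha_k\beta_2^{k-j}\zeta_j .$$

**Lemma B.1.** The inputs $\xi_k$ can be modified, changing $\mathrm{Err}(\varphi)$ by $O(h^n)$ for every $n$, so that all exponential moments of $\max_k\langle x_k\rangle_{t_k}$ are uniformly bounded and

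$$\xi_{k+1}=O(1),\qquad \mathbb E_k\xi_{k+1}=\eta b(\theta_k)+O(h^2),\qquad \mathbb E_k\xi_{k+1}^{\otimes2}=\Sigma(\theta_k)+O(h).\tag{10}$$

In cases (b) and (c), we also have $\mathbb E_k\xi_{k+1}^{\otimes3}=O(\eta)$.

*Proof.* Let $A_k=\sum_{j\le k}t_j^{1/4}|p_j-p_{j-1}|$. Let $\tau$ be the first $k$ with $|\theta_k|>h^{-1/10}$ or $A_k>A_*$, where $A_*$ is a constant chosen below. Run the recursions with

$$\xi_k=\mathbf 1_{k\le\tau}\big(\eta b(\theta_{k-1})+z_k\mathbf 1_{|z_k|\le h^{-1/5}}\big).$$

On $\{k\le\tau\}$, the conditional probability of truncation and the conditional moments of the discarded noise are $O(h^n)$ for every $n$. After $\tau$, each coordinate of $p_k$ is monotone and bounded. So $A_N\le A_*+C$.

Consider the martingale parts of $\eta\sum\xi_j$, $\eta\sum p_{j-1}\xi_j$ and $\eta\sum S(\theta_{j-1})\varrho_j$. Their increments are at most $Ch^{3/10}$, and their conditional variances are at most $Ch$. By Freedman's inequality, the probability that one of them exceeds $ar^{1/4}$ in norm by time $r\ge h$ is at most

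$$C\exp\big(-\min(a^2r^{-1/2},\,ar^{1/4}h^{-3/10})/C\big).$$

Let $\Xi$ be the maximum over $k\ge1$ of $t_k^{-1/4}$ times their norms. Summing over dyadic $r$ shows that every exponential moment of $\Xi$ is bounded.

Let $\Phi_k=1+\max_{j\le k}|\theta_j|$. Summation by parts gives $|q_k|+|\bar q_k|\le Ct_k^{1/4}\Xi+Ch\sum_{j<k}\Phi_j$. Then (9) gives

$$\Phi_k\le C(1+\Xi)+C\sum_{j\le k}t_j^{1/4}\big(j^{-1}+|p_j-p_{j-1}|\big)\Phi_{j-1}.$$

The coefficients have a deterministically bounded sum. So $\Phi_N\le C(1+\Xi)$, which proves the exponential moment bound.

Next we show that stopping is unlikely. BDG gives $U_j\mathbf 1_{j\le\tau}=O(j^{-1/2})$. Outside an event of probability $O(h^n)$, we therefore have $w_j\in[\lambda/2,2\lambda']^d$ for all $h^{-1/5}\le j\le\tau\wedge N$. The earlier steps contribute a bounded amount to $A$. Off that event,

$$A_{\tau\wedge N}\le C+C\sum_{j\le N}t_j^{1/4}j^{-1}(1+|z_j|^2).$$

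Since $\Sigma$ is bounded, the right side is at most a constant independent of $A_*$ plus a martingale of size $O(h^{1/4})$. Take $A_*$ to exceed that constant by one. Together with the bound on $\Phi_N$, this gives $\mathbb P(\tau\le N)=O(h^n)$ for every $n$. The moment statements follow.

The original and modified runs thus agree outside an event of probability $O(h^n)$. In the original run, $|\xi_j|\le C\sqrt{kw_k}$ coordinatewise for $j\le k$, so $|\theta_k-\theta_{k-1}|\le C\eta\sqrt k$. All moments of its state are therefore polynomial in $1/h$. Cauchy–Schwarz bounds the change in $\mathrm{Err}(\varphi)$. ∎

From now on we use the modified run. For $k\ge1$, BDG and (10) give

$$q_k,\ \bar q_k=O\big(\eta\sqrt{k\wedge\delta^{-1}}\big),\qquad U_k=O(k^{-1/2}).\tag{11}$$

In particular, $p(w_k)\ne P(w_k)$ has probability $O(k^{-n})$ for every $n$. So $p_{k+1}-p_k=O(1/k)$, and the last two terms of (9) are $O(\eta/\sqrt k)$. It follows in turn that

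$$\theta_k-\theta_0=O(\sqrt{t_k}),\qquad \bar w_k-s(\theta_0)=O(\sqrt{t_k}),\qquad x_k-x_j=O(\eta\sqrt{k-j})\quad(j\le k).\tag{12}$$

### B.2 Small Variables

**Parity.** In case (c), fix a coordinate $i$. The quantile coupling is optimal for all Wasserstein distances on $\mathbb R$ at once. Apply it conditionally at each step, enlarging the filtration. This gives variables $\xi_j^*\sim\nu_{\sigma,i}$, each independent of $\mathcal F_{j-1}$, with $\xi_{j,i}-\xi_j^*=O(\sqrt{t_j})$.

At step $k\ge1$, write $Z=\mathrm{Ev}(a)$ if for each coordinate $i$ there is an even function $Z^*$ of the corresponding sequence $(\xi_j^*)$ such that

$$Z^*=O(a),\qquad Z_i-Z^*=O(a\sqrt{t_k}).$$

Define $\mathrm{Od}(a)$ in the same way with odd functions. Parity refers to changing all signs simultaneously. In cases (a) and (b), both symbols simply mean $O(a)$.

Sizes and parities multiply. A function of $\theta_k$ and of $\mathrm{Ev}(1)$ variables in the same coordinate is $\mathrm{Ev}(1)$ if its gradient has polynomial growth; replace $\theta_k$ by $\theta_0$ and use (12). To treat $q_k$ and $U_k$, replace $\xi_j$ by $\xi_j^*$ and $\zeta_j$ by $\xi_j^{*2}-\mathbb E\xi_j^{*2}$, and apply BDG. This gives

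$$q_k,\ q_{k+1}=\mathrm{Od}(\eta\sqrt k),\qquad U_k=\mathrm{Ev}(k^{-1/2}),\qquad \bar w_k,\ w_k,\ \xi_{k+1}^2=\mathrm{Ev}(1).$$

We also have $(p-P)(w_k)=\mathrm{Ev}(k^{-2})$. To see this, put $w_k^*=\sum_j\alpha_k\beta_2^{k-j}\xi_j^{*2}$. The triangle inequality gives $\sqrt{w_{k,i}}-\sqrt{w_k^*}=O(\sqrt{t_k})$. The function $a\mapsto(p-P)(a^2)$ is bounded and Lipschitz. It vanishes at both points outside an event of probability $O(k^{-n})$, for every $n$.

Taylor's formula with integral remainder now gives

$$p_k=\bar p_k+P'(\bar w_k)U_k+\mathrm{Ev}(1/k),\tag{13}$$

$$p_{k+1}-p_k=\alpha_{k+1}\big[P'(w_k)\zeta_{k+1}+H(\theta_k,\bar w_k)+\partial_wH(\theta_k,\bar w_k)U_k\big]+\mathrm{Ev}(k^{-2}).\tag{14}$$

**Definition B.2.** Let $\omega_k$ equal $\eta$ in case (a), $hL+\eta/\sqrt k$ in case (b), and $hL$ in case (c). A variable $Z$ is *small at step $k$*, written $Z=\mathsf S$, if $Z=O(\eta)$ and

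$$|\mathbb E[Z\,G(x_k)]|\le C\omega_k\qquad\text{for all }G\in\mathcal C^4_{t_k},$$

with $C$ depending on $G$ only through its class constant.

Every $O(hL)$ variable is small. Smallness is preserved by sums, deterministic averages and $\mathbb E_k$. It is also preserved by multiplication by $G(x_k)+O(\eta)$ for $G\in\mathcal C^4_{t_k}$. In case (a), small just means $O(\eta)$.

**Lemma B.3.** The following are small at step $k$:

1. every $\mathrm{Od}(\eta/\sqrt k)$ variable;
2. $(\delta+1/k)q_k$ and $q_k-\bar q_k$;
3. $\sqrt{t_k}\,U_k$ and $U_kq_k$;
4. $(p_k-\bar p_k)q_k$ and $\theta_k-\Theta(x_k)$.

*Proof.* **Item 1.** Only case (c) needs proof. Symmetry gives $\mathbb EZ^*=0$, so $\mathbb EZ=O(h)$. By (12), $Z\,(G(x_k)-G(x_0))=O(hL)$.

**Item 2.** Let $Y_k=\eta\sum_{j\le k}\xi_j$. Replacing $G(x_k)$ by $G(x_j)$ and using (10) and (12) gives

$$|\mathbb E[(Y_k-Y_j)G(x_k)]|\le ChL(k-j).$$

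For a deterministic sequence $e_i\to0$, summation by parts gives

$$\sum_{0\le i<k}e_i\,\eta\xi_{k-i}=\sum_{i\ge0}(e_i-e_{i+1})\big(Y_k-Y_{(k-i-1)_+}\big).$$

This sum is therefore $J$ times a small variable, where $J=\sum_i|e_i-e_{i+1}|\min(i+1,k)$. The same holds with $S(\theta_{j-1})\varrho_j$ in place of $\xi_j$.

For $q_k$ we have $e_i=\beta^i$, so $J\le k\wedge\delta^{-1}$. For $q_k-\bar q_k$ the two sequences are $\beta^i-\chi e^{-\delta i}$ and $-\psi e^{-\delta i}$. Since

$$|\beta^i-e^{-\delta i}|\le Ci\delta^2e^{-\delta i},\tag{15}$$

both satisfy $|e_i-e_{i+1}|\le C\delta^2(1+i\delta)e^{-\delta i}$. Hence $J\le C$.

**Item 3.** Both variables are $O(\eta)$ by (11), which settles case (a). Cases (b) and (c) are proved in Section B.4, using only case (a) of Section B.3.

**Item 4.** The first claim follows from (13) and items 1 and 3. The second follows from

$$\theta_k-\Theta(x_k)=\beta(p_k-\bar p_k)q_k-\delta\bar p_kq_k+\bar p_k(q_k-\bar q_k).\qquad∎$$

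By items 2 and 4, a small variable stays small when multiplied by a $G^4$ function of $(\theta_k,q_k,\bar w_k)$.

### B.3 One-Step Moments

Fix $1\le k<N$. In this section, $X(r)$ solves (1) on $[t_k,t_{k+1}]$ from $x_k$, driven by an independent Brownian motion. Define the scaled increment

$$\Delta=\big(y_{k+1}-y_k,\ L_k(\bar q_{k+1}-e^{-\delta}\bar q_k),\ \bar w_{k+1}-\bar w_k\big).$$

Define $\tilde\Delta$ in the same way, with $X(t_{k+1})$ in place of $x_{k+1}$.

**Lemma B.4.** Both increments are $O(\eta L_k)$, and

$$\mathbb E_k\Delta^{\otimes j}-\mathbb E_k\tilde\Delta^{\otimes j}=\mathsf S/k\qquad(j=1,2).$$

In cases (b) and (c), both conditional third moments are $O(h/k)$.

*Proof.* **Coefficients.** For $r\in[t_k,t_{k+1}]$,

$$h\ell(r)=\ell_{k+1}+O(k^{-2}),\qquad 1-\frac{\Gamma(t_k)}{\Gamma(t_{k+1})}=\alpha_{k+1}+O(h/k),\qquad \int_{t_k}^{t_{k+1}}\alpha=\alpha_{k+1}+O(k^{-2}).\tag{16}$$

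For the first, $\delta+h\ell(r)$ and $\delta+\ell_{k+1}$ are at most $\delta+1/k$. By (15), their reciprocals differ by $|\beta^{k+1}-e^{-cr}|/\delta\le C(1+k\delta)e^{-k\delta}$. For the second, the two reciprocals are $\sum_{i=0}^ke^{-c_2hi}$ and $\sum_{i=0}^k\beta_2^i$, whose terms have ratio $1+O(h)$. The third follows from the second by taking logarithms.

**The SDE over one step.** By (1), (4), (11) and (12),

$$X(r)-x_k=O(\eta),\qquad w(r)-\bar w_k=O(\eta/\sqrt k),\qquad \theta(r)-\theta_k=O(\eta).$$

Also $\mathbb E_kq(r)=e^{-c(r-t_k)}\bar q_k+O(h)=q_k+\mathsf S$, and $q(r)(w(r)-\bar w_k)=O(h)$. Therefore

$$\mathbb E_k[P(w(r))q(r)]=\bar p_kq_k+\mathsf S.$$

Recall that $d\theta=-(c+\ell)P(w)q\,dr$, and that $c+\ell$ integrates to at most $\delta+1/k$ over the step. Lemma B.3 then gives $\mathbb E_k\theta(r)=\theta_k+\mathsf S$. Taylor expansion yields

$$\mathbb E_kb(\theta(r))=b(\theta_k)+\mathsf S,\qquad \mathbb E_k\Sigma(\theta(r))=\Sigma(\theta_k)+\mathsf S,\tag{17}$$

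$$\mathbb E_k[q(r)H(\theta(r),w(r))]=q_kH(\theta_k,\bar w_k)+\mathsf S.$$

**First moments.** We have $\tilde\Delta_w=\Gamma(t_{k+1})^{-1}\int_{t_k}^{t_{k+1}}(s(\theta)-\bar w_k)\,d\Gamma$. Together with the estimates above, this shows that the three components of $\mathbb E_k\tilde\Delta$ are, up to $\mathsf S/k$,

$$\begin{aligned}
y:&\quad -h\bar p_kb(\theta_k)-\alpha_{k+1}H(\theta_k,\bar w_k)q_k-\ell_{k+1}\bar p_kq_k,\\
q:&\quad hL_k\chi\, b(\theta_k),\\
w:&\quad \alpha_{k+1}(s(\theta_k)-\bar w_k).
\end{aligned}$$

For $\mathbb E_k\Delta$, the $q$ and $w$ components follow directly from (10). For the $y$ component, we take the three terms of (9) in order.

- By (13) and $hU_k=\mathsf S/k$, we have $\mathbb E_k[p_k\eta\xi_{k+1}]=h\bar p_kb(\theta_k)+\mathsf S/k$.
- Multiply (14) by $q_{k+1}$. The remainder is $\mathrm{Od}(\eta/\sqrt k)/k=\mathsf S/k$. Next, $\mathbb E_k[\zeta_{k+1}q_{k+1}]$ is $O(\eta)$ in case (a) and $O(h)$ otherwise, so that term is $\mathsf S/k$. Finally, $\mathbb E_kq_{k+1}=\beta q_k+O(h)$, and $\delta q_k$ and $U_kq_k$ are small. The conditional mean is thus $\alpha_{k+1}H(\theta_k,\bar w_k)q_k+\mathsf S/k$.
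- By (14), $(p_{k+1}-p_k)q_{k+1}=\mathrm{Od}(\eta/\sqrt k)$. Hence $\mathbb E_k[p_{k+1}q_{k+1}]=\beta p_kq_k+\mathsf S=\bar p_kq_k+\mathsf S$. Multiply by $\ell_{k+1}\le1/k$.

**Higher moments.** By (9), (14) and (1), each increment has the form

$$M+\mu+O(\eta/k),\tag{18}$$

where $\mu=O(\eta/\sqrt k)$ is $\mathcal F_k$-measurable, $M=O(\eta L_k)$ and $\mathbb E_kM=O(hL_k)$. Dropping the index $k+1$ on $\xi,\zeta,\varrho$, the two leading terms are

$$M=\Big(-p_k\eta\xi-\alpha_{k+1}\beta P'(w_k)q_k\zeta,\ \ L_k\eta(\chi\xi+\psi S(\theta_k)\varrho),\ \ 0\Big),$$

$$\tilde M=\Big(-\bar p_k\int_{t_k}^{t_{k+1}}S(\theta)\,dW,\ \ L_k\int_{t_k}^{t_{k+1}}e^{-c(t_{k+1}-r)}S(\theta)\,dW,\ \ 0\Big).$$

Replacing the increments by these terms changes conditional second moments by $O(hL/k)$ and conditional third moments by $O(h/k)$.

The term of $M$ that contains $\zeta$ is $O(\eta/\sqrt k)$. It contributes $O(h/k)$ to third moments. It contributes $O(\eta/k)$ to second moments in case (a), and $O(h/k)$ in the other cases, where $\mathbb E_k[\zeta\otimes\xi]=O(\eta)$. By (13) and Lemma B.3(3), replacing $p_k$ by $\bar p_k$ changes second moments by $\mathsf S/k$.

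Now use (10) for $M$, and use Itô's isometry and (17) for $\tilde M$. On the $(y,q)$ block, both conditional second moments equal

$$h\begin{pmatrix}\bar p_k\Sigma\bar p_k&-\chi L_k\bar p_k\Sigma\\-\chi L_k\Sigma\bar p_k&(\chi^2+\psi^2)L_k^2\Sigma\end{pmatrix}+\mathsf S/k,$$

where $\Sigma=\Sigma(\theta_k)$ and $\bar p_k$ is read as a diagonal matrix.

Under low skewness, the remaining third moments of $M$ are $O(h^2L_k^3)=O(h/k)$. The same holds for $\tilde M$, which is within $O(hL_k)$ of a conditionally centered Gaussian. ∎

**Corollary B.5.** Let $\mathcal E_k(F)=\mathbb E_kF(x_{k+1})-\mathcal P_{t_k,t_{k+1}}F(x_k)$. Then

$$\mathcal E_k(F)=O(\eta/k)\quad\text{for }F\in\mathcal C^3_{t_{k+1}},\qquad |\mathbb E\,\mathcal E_k(F)|\le C\omega_k/k\quad\text{for }F\in\mathcal C^6_{t_{k+1}}.$$

*Proof.* Expand $F$ about $(y_k,e^{-\delta}\bar q_k,\bar w_k)$ in the scaled increments. The scaling absorbs the logarithms in the derivatives of $F$. These derivatives are then $O(1)$ at all intermediate points, by Lemma B.1, (4) and convexity of $\langle\cdot\rangle_t$.

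For the first claim, expand to second order and use case (a) of Lemma B.4. The remainder is $O(\eta^3L_k^3)=O(\eta/k)$. This also proves the second claim in case (a).

In cases (b) and (c), expand to third order. The coefficients of orders one and two are $\mathcal C^4_{t_k}$ functions of $x_k$, so Definition B.2 applies. The third-order term and the remainder are $O(h/k)$. ∎

### B.4 Fluctuations of the Second Moment

We now prove Lemma B.3(3) under low skewness. Fix $k$, a coordinate, and $G\in\mathcal C^3_{t_k}$. For $1\le j\le k$, let $G_j=(\mathcal P_{t_j,t_k}G)(x_j)$.

For $1\le j<k$, Lemma A.1 and the first claim of Corollary B.5 give

$$\mathbb E_jG_{j+1}=G_j+O(\eta/j).\tag{19}$$

By (18), the scaled increment at step $j$ is

$$\eta\big(-\bar p_j\xi_{j+1},\ L_j(\chi\xi_{j+1}+\psi S(\theta_j)\varrho_{j+1}),\ 0\big)+O(\eta/\sqrt j).$$

Expand $G_{j+1}$ to first order in this increment, with remainder $O(hL_j^2)$. By (10) and low skewness,

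$$\mathbb E_j[\zeta_{j+1}G_{j+1}]=O(\eta/\sqrt j),\qquad \mathbb E_j[\zeta_{j+1}\xi_{j+1}G_{j+1}]=O(\eta L).\tag{20}$$

For $j=0$, both expectations are $O(\eta L)$, since $G_1$ is within $O(\eta L)$ of a constant.

If $G\in\mathcal C^4_{t_k}$, the same expansion and $\theta_j=\Theta(x_j)+O(\eta)$ give

$$\eta\,\mathbb E_j[\xi_{j+1}G_{j+1}]=hL_j\tilde G_j(x_j)+O(h/\sqrt j)\qquad\text{for some }\tilde G_j\in\mathcal C^3_{t_j}.\tag{21}$$

Define the partial sums

$$U_j'=\sum_{i\le j}\alpha_k\beta_2^{k-i}\zeta_i=O(k^{-1/2}),\qquad q_j'=\sum_{i\le j}\beta^{k-i}\eta\xi_i=O(\eta\sqrt j).$$

Then $U_k'=U_k$ and $q_k'=q_k$. Telescoping $\mathbb E[U_j'G_j]$ with (19) and (20) gives

$$|\mathbb E[U_kG(x_k)]|\le\frac{C\eta L}k+C\sum_{1\le j<k}\Big(\frac{\eta}{j\sqrt k}+\frac\eta{k\sqrt j}\Big)\le\frac{C\eta L}{\sqrt k}.\tag{22}$$

Hence $\sqrt{t_k}\,U_k$ is small.

Now take $G\in\mathcal C^4_{t_k}$. Let $dU'$ and $dq'$ denote increments from $j$ to $j+1$. The increment of $U_j'q_j'G_j$ is

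$$U_j'q_j'(G_{j+1}-G_j)+q_j'\,dU'\,G_{j+1}+dU'\,dq'\,G_{j+1}+U_j'\,dq'\,G_{j+1},$$

and only the third term is present when $j=0$. By (19) and (20), the first three terms have expectations $O(h/j)$, $O(h/k)$ and $O(hL/k)$.

For the fourth term, note that $U_j'$ is $U_j$ times a deterministic factor of at most $Cj/k$. Apply (21), and then (22) at step $j$. The expectation is at most

$$ChL_j\frac{\eta L}{\sqrt k}+\frac{Ch}{\sqrt{jk}}\le\frac{ChL}{\sqrt{jk}}$$

in absolute value. Summing over $j<k$ gives $|\mathbb E[U_kq_kG(x_k)]|\le ChL$. ∎

### B.5 Proof of Theorem 4.2

Well-posedness was proved in Section A.2. Let $X$ be the solution from initialization, and fix $1\le l\le N$. Put

$$F(x)=\varphi(\Theta(x),\sigma_0q,\gamma_2(t_l)w),\qquad F_k=\mathcal P_{t_k,t_l}F\in\mathcal C^6_{t_k}.$$

We have $v_l/\sigma^2=\gamma_2(t_l)\bar w_l+(1-\beta_2^l)U_l+O(h)$, and $1-\beta_2^l\le c_2t_l$. By Lemma B.3, the state $(\theta_l,m_l/c,v_l/\sigma^2)$ therefore differs from $(\Theta(x_l),\sigma_0\bar q_l,\gamma_2(t_l)\bar w_l)$ by a small variable. A first-order expansion gives

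$$|\mathbb E\varphi(\theta_l,m_l/c,v_l/\sigma^2)-\mathbb EF(x_l)|\le C\omega_l .$$

By the Markov property,

$$\mathbb EF(x_l)-\mathbb EF(X(t_l))=\mathbb E[F_1(x_1)-F_1(X(h))]+\sum_{k=1}^{l-1}\mathbb E\,\mathcal E_k(F_{k+1}).$$

For the first term, expand $F_1$ about $x_0$. Both displacements are $O(\eta)$, so the remainders are $O(hL^2)$. The mean displacement of $X(h)$ is $O(h)$ by (8). For $x_1$, we have $\bar w_1=\bar w_0$ and $\mathbb E\bar q_1=O(h)$. Also $y_1-y_0=-(1+\beta)p_1q_1=\mathrm{Od}(\eta)$, which has mean $O(\omega_1)$.

Applying Corollary B.5 to the sum gives

$$\mathrm{Err}(\varphi)\le ChL^2+C\sum_{k=1}^N\frac{\omega_k}k .$$

This is $O(\eta L)$ in case (a), $O(\eta)$ in case (b), and $O(hL^2)$ in case (c). ∎

## C Proof of the Lower Bounds

In the setting of Section 4.1,

$$\theta_N=-\eta\sum_{k\le N}M_k\,p(1+U_k),\qquad M_k=\sum_{j\le k}\pi_{kj}z_j,\qquad U_k=\sum_{j\le k}\pi_{kj}(z_j^2-1).$$

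The weights $\pi_{kj}=\alpha_k\beta^{k-j}=k^{-1}(1+O(t_k))$ are positive and sum to one. Thus $M_k$ and $U_k$ are $O(k^{-1/2})$. We have

$$p(1)=\rho,\qquad p'(1)=-\rho^2/2,\qquad p''(1)=\rho^3/2+\rho^2/4 .$$

Since $p$ is bounded, its Taylor remainder bounds at $1$ hold on all of $[0,\infty)$.

**(a)** A first-order expansion gives

$$\mathbb E[M_kp(1+U_k)]=p'(1)\,\mathbb E[z^3]/k+O(h+k^{-3/2}).$$

Sum over $k$ and use $\log N=2\log\frac1\eta+O(1)$.

**(b)** The given law has mean $0$, variance $1$ and third moment $0$. For every strictly convex $Q$,

$$\mathbb E[zQ(z^2)]=\frac4{5\sqrt3}\Big(\tfrac58Q(\tfrac13)+\tfrac38Q(3)-Q(\tfrac43)\Big)>0,$$

because $\frac58\cdot\frac13+\frac38\cdot3=\frac43$. The function $p$ is strictly convex. Conditioning on the other samples therefore gives $\mathbb E[z_jp(1+U_k)]>0$ for all $j\le k$. Keeping only the term $k=1$ yields $\mathbb E\theta_N\le-\eta\,\mathbb E[zp(z^2)]$.

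**(c)** For $k\le l$, let

$$C_{kl}=\sum_{j\le k}\pi_{kj}\pi_{lj}=\alpha_l\beta^{l-k}\frac{1+\beta^k}{1+\beta}=\frac1l+O(h),$$

and extend this symmetrically. For $\pm1$ noise we have $U_k=0$, so $\mathbb E\theta_N=0$ and $\mathbb E\theta_N^2=h\rho^2\sum_{k,l}C_{kl}$.

The SDE variance is $\rho^2\iint_{[0,t_N]^2}\mathcal K$, where $\mathcal K$ is symmetric and

$$\mathcal K(r,r')=\frac{c\,e^{-c(r'-r)}(1+e^{-cr})}{2(1-e^{-cr'})}\qquad(r\le r').$$

We have $C_{kl}=h\,\mathcal K(t_k,t_l)(1+O(h))$, $\mathcal K\le C/r'$ and $|\nabla\mathcal K|\le C/r'^2$. The Riemann sum error on the cell $(k,l)$ with $k\le l$ is therefore $O(h/l^2)$. Summing gives

$$h\rho^2\sum_{k,l}C_{kl}=\mathbb E\theta(t_N)^2+O(hL),\tag{23}$$

which proves the statement about $\pm1$ noise.

For Gaussian noise, condition on all the $z_j^2$. The signs are independent and uniform. So for $k\le l$, the conditional mean of $M_kM_l$ is $C_{kl}(1+\tilde U)$. Here $\tilde U$ is an average of $z_j^2-1$ over $j\le k$, with weights $k^{-1}(1+O(t_k))$.

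Both $\mathbb E[\tilde UU_k]$ and $\mathbb EU_k^2$ equal $2/k+O(h)$. Every second moment involving $U_l$ is $O(1/l)$. A second-order expansion thus gives

$$\mathbb E\big[(1+\tilde U)\,p(1+U_k)\,p(1+U_l)\big]=\rho^2+\frac{\rho\,(2p'(1)+p''(1))}k+O\big(l^{-1}+k^{-3/2}\big).$$

The numerator equals $-\rho^3(3-2\rho)/4$. Multiply by $hC_{kl}$ and sum over both orders of $k$ and $l$. The error terms contribute $O(hL)$, and

$$2\sum_{k<l\le N}\frac1{kl}=4\log^2\tfrac1\eta+O(L).$$

Together with (23), this proves (c). ∎
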